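\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in,letterpaper]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algpseudocode}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pd}{\mathbb{P}_d}
\newcommand{\hd}{\mathbb{H}_d}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\OPT}{OPT}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
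\numberwithin{equation}{section}

\title{A constant-factor linear oracle for Riemannian Frank-Wolfe\\ on positive definite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On positive definite matrices, the ``linear'' oracle of Riemannian Frank-Wolfe is the nonconvex problem of maximizing $\tr(S\log Z)$ over the constraint set. We show that it can be approximated within a factor of $64$, whatever the dimension and the condition number. The result covers L\"owner intervals, where the algorithm runs in polynomial time and the closed form used in the literature has no guarantee. More generally, it covers every compact set defined by convex, monotone constraints on $(Z,Z^{-1})$. The main tool is a martingale that turns noncommuting positive semidefinite matrices into orthogonal projections. It preserves a weighted sum exactly in expectation and satisfies the matrix constraints in every outcome. We give applications to stochastic Frank-Wolfe methods and to constraints on the determinant and condition number, and we derive a Grothendieck-type inequality for the matrix logarithm.
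\end{abstract}

\section{Introduction}
Let $\Xc$ be a compact, geodesically convex set of positive definite matrices. Given a point $X\in\Xc$ and a symmetric matrix $S$, we consider the problem
\begin{equation}\label{eq:oracle}
 \OPT:=\max_{Z\in\Xc}\ \tr\bigl(S\log(X^{-1/2}ZX^{-1/2})\bigr).
\end{equation}
This is the Riemannian linear oracle for the affine-invariant metric. The stochastic Frank-Wolfe methods of \citet{ws-stoch} solve it once per iteration, and their measure of stationarity, the Frank-Wolfe gap, is its optimal value. In both of their applications, Karcher means and Wasserstein barycenters, $\Xc$ is a L\"owner interval $[L,U]=\{Z: L\preceq Z\preceq U\}$.

For indefinite $S$ the objective of~\eqref{eq:oracle} is neither convex nor concave. A closed-form solution on intervals is stated in \citep[Theorem~4.1]{ws-stoch}, but it already fails for $2\times2$ matrices (Proposition~\ref{prop:closed}). Frank-Wolfe methods do not need an exact solution, however. The choice $Z=X$ has value zero, so $\OPT\ge0$, and any point that attains a fixed fraction of $\OPT$ will do. This suggests the following question.
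\begin{quote}
\emph{Can one efficiently attain a fraction of $\OPT$ that depends neither on the dimension nor on the size and shape of the constraint set?}
\end{quote}
There are two obstacles. The logarithm distorts large sets severely, so the natural convex relaxation has an unbounded gap. Moreover, $\OPT$ can be arbitrarily small compared with $\norm S$, as happens near a constrained stationary point, so even a small bias in a rounding procedure can destroy the guarantee. We show that the answer is nevertheless yes.

\subsection{Summary of main contributions}
Throughout, $\kappa$ is a number such that $Z\preceq\kappa Z'$ for all $Z,Z'\in\Xc$.
\begin{itemize}
\item We give a deterministic $\frac1{64}$-approximation for~\eqref{eq:oracle} (Theorem~\ref{thm:main} and Corollary~\ref{cor:oracle}). It solves one convex program in $O(\log\log\kappa)$ matrix variables and rounds the solution. It applies to intervals, to trace and diagonal bounds, to symmetrized Kullback-Leibler balls, and to intersections of these.
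\item We introduce an unbiased orthogonalization procedure (Algorithm~\ref{alg:orth}). It loses no factor of the dimension, and it uses no concentration inequality.
\item We deduce that stochastic Riemannian Frank-Wolfe can be implemented on these sets with the guarantees of an exact oracle, up to an absolute constant (Theorem~\ref{thm:fw}). We also treat constraints on the determinant and the condition number, which \citet[Section~5]{ws-stoch} leave for future work.
\item We show that replacing the spectral projections of $Z$ by an arbitrary positive operator-valued measure (POVM) increases the value of~\eqref{eq:oracle} by at most a universal factor. The best such factor lies between $2$ and $64$ (Theorem~\ref{thm:groth}).
\end{itemize}
Table~\ref{tab} compares the guarantees. To our knowledge, no valid approximation ratio for~\eqref{eq:oracle} on general intervals has been published.

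\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Oracle & Constraint sets & Fraction of $\OPT$ & Main cost\\
\midrule
Published closed form (Prop.~\ref{prop:closed}) & intervals & none & eigendecomposition\\
Logarithmic box (Prop.~\ref{prop:box}) & intervals & $1/(1+\log\kappa)$ & eigendecompositions\\
Algorithm~\ref{alg:round} & L\"owner bodies & $1/64$ & one convex program\\
\bottomrule
\end{tabular}
\caption{Guarantees for problem~\eqref{eq:oracle}. L\"owner bodies are defined in Section~\ref{sec:bodies}.}\label{tab}
\end{table}

\subsection{Related work}
Riemannian Frank-Wolfe and the interval oracle are due to \citet{ws-det}. The stochastic variants appear in \citep{ws-stoch}, and the closed form is still invoked in recent work \citep{ren}. That Euclidean Frank-Wolfe tolerates multiplicative oracle errors is well known \citep{bcfw}. \citet{fsp} give semidefinite approximations of the hypograph of the matrix logarithm. These rest on operator concavity and apply to~\eqref{eq:oracle} when $S$ is semidefinite.

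Constant-factor rounding of noncommutative relaxations is known for quadratic objectives over orthogonal and unitary matrices \citep{nrv,bks}. The work closest to our rounding step is on the simulation of POVMs by projective measurements. Exact simulation can lose a factor of the dimension \citep{omp}. \citet{ko} use the solution of the Kadison-Singer problem to lose only a constant, at the price of adding a multiple of the identity to each effect. That bias is not acceptable in~\eqref{eq:oracle}. We reproduce one weighted sum of the effects exactly, and must in addition bound the exponential of every outcome. Our step of accepting a vector and projecting it out resembles the sampling of determinantal processes \citep{hkpv}.

\section{Background and Notation}
We collect the facts that we need; see \citep{bhatia} for proofs.

\subsection{Positive definite matrices}
We write $\hd$ for the real symmetric $d\times d$ matrices and $\pd$ for the positive definite ones. All arguments also apply to complex Hermitian matrices. The norm $\norm\cdot$ is the Euclidean norm on vectors and the operator norm on matrices. The affine-invariant metric is $\ip GV_X=\tr(X^{-1}GX^{-1}V)$, and
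\[
 \Exp_X^{-1}(Z)=X^{1/2}\log(X^{-1/2}ZX^{-1/2})X^{1/2}.
\]
Hence maximizing $\ip{-G}{\Exp_X^{-1}(Z)}_X$ is problem~\eqref{eq:oracle} with $S=-X^{-1/2}GX^{-1/2}$. On $\pd$ the logarithm preserves the L\"owner order and inversion reverses it. The geodesic $\gamma$ from $X$ to $Z$ satisfies
\begin{equation}\label{eq:amgm}
 \gamma(t)\preceq(1-t)X+tZ,\qquad \gamma(t)^{-1}\preceq(1-t)X^{-1}+tZ^{-1}\qquad(0\le t\le 1).
\end{equation}

\subsection{L\"owner bodies}\label{sec:bodies}
\begin{defn}[L\"owner body]
A nonempty compact set $\Xc\subset\pd$ is a \emph{L\"owner body} if
\[
 \Xc=\{Z\in\pd:(Z,Z^{-1})\in\Cc\},
\]
where $\Cc\subseteq\hd\times\hd$ is convex and has the following property: if $(A_+,A_-)\in\Cc$ and $0\prec A'_\pm\preceq A_\pm$, then $(A_+',A_-')\in\Cc$.
\end{defn}
By~\eqref{eq:amgm}, L\"owner bodies are geodesically convex. The interval $[L,U]$ corresponds to $\Cc=\{A_+\preceq U,\ A_-\preceq L^{-1}\}$. More generally, one may impose any number of constraints $\Psi_+(Z)+\Psi_-(Z^{-1})\preceq V$ with positive linear maps $\Psi_\pm$. Examples are upper bounds on the trace, diagonal entries or principal blocks of $Z$ and $Z^{-1}$, and the symmetrized Kullback-Leibler ball $\tr(\Sigma^{-1}Z)+\tr(\Sigma Z^{-1})\le\rho$.

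\subsection{Oracle model}
The congruence $Z\mapsto X^{-1/2}ZX^{-1/2}$ preserves intervals, L\"owner bodies and $\kappa$. Unless stated otherwise, we therefore assume $X=I\in\Xc$ and write
\[
 \Kc:=\{\log Z:Z\in\Xc\},\qquad \OPT=\max_{H\in\Kc}\tr(SH).
\]
Every $H\in\Kc$ has $\norm H\le\log\kappa$. A \emph{$c$-approximate oracle with tolerance $\zeta$} returns a point of $\Xc$ whose value is at least $c\OPT-\zeta$. The tolerance only accounts for the accuracy of a convex solver. We measure cost in arithmetic operations and eigendecompositions, counting the evaluation of a matrix function as one of the latter.

\section{Algorithms}
We first examine two closed-form rules. We then introduce the convex program and show how to round its solutions.

\subsection{Closed-form rules}
Once a way of factoring positive definite matrices is fixed (say, Cholesky), the formula of \citep[Theorem~4.1]{ws-stoch} depends on $S$ only through its eigenvectors and the signs of its eigenvalues. No such rule attains a positive fraction of $\OPT$.

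\begin{prop}\label{prop:closed}
Let $a=(1,2)^*$, $b=\frac13(2,1)^*$, $U=I+aa^*$ and $L=I-bb^*$. For both $S_1=\diag(5,-1)$ and $S_2=\diag(1,-5)$ we have $\OPT>0$. Yet every $Z\in[L,U]$ has nonpositive value for at least one of them.
\end{prop}
\begin{proof}
The matrices $\log U$ and $-\log L$ are positive multiples of $aa^*$ and $bb^*$. Since $a^*S_1a>0>b^*S_2b$, both optima are positive. Let $H=\log Z$, so that $\log L\preceq H\preceq\log U$. Testing on $(2,-1)^*\perp a$ and $(1,-2)^*\perp b$ gives
\[
 4H_{11}-4H_{12}+H_{22}\le0\le H_{11}-4H_{12}+4H_{22}.
\]
Hence $\tr(S_1H)+\tr(S_2H)=6(H_{11}-H_{22})\le0$.
\end{proof}

A natural replacement is to maximize $\tr(SH)$ over the box $[\log L,\log U]$ and to shrink the maximizer. This Euclidean problem does have a closed form \citep{ws-det}. The resulting rule is valid, but the gap of the box is unbounded.

\begin{prop}\label{prop:box}
Let $\Xc=[L,U]$ and $r=\log\kappa$. Then $\Kc\subseteq[\log L,\log U]\subseteq(1+r)\Kc$. For each $r>1$ there is an interval with $d=2$ for which $[\log L,\log U]\subseteq\lambda\conv\Kc$ requires $\lambda\ge r/(2+2\log r)$.
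\end{prop}
\begin{proof}
The first inclusion is the monotonicity of the logarithm. Let $c=1/(1+r)$ and let $H$ lie in the box. As $(1-cu)^{-1}\le1+u\le e^u$ on $[0,r]$, we have
\[
 e^{cH}\preceq(I-cH)^{-1}\preceq(I-c\log U)^{-1}\preceq U.
\]
In the same way $e^{-cH}\preceq L^{-1}$.

For the gap, take $L=I$, $U=\diag(e^r,e)$ and $v=(\sqrt{1-1/r},\sqrt{1/r})^*$. Since $v^*(\log U)^{-1}v\le2/r$, the box contains $\frac r2vv^*$. All elements of $\Kc$ are positive semidefinite, so a convex combination that equals a multiple of $vv^*$ involves only multiples of $vv^*$. If $hvv^*\in\Kc$, then the second diagonal entry of its exponential gives $1+(e^h-1)/r\le e$. Thus $h\le1+\log r$.
\end{proof}

\subsection{A convex approximation}
We represent $\log Z$ by a bounded part $T$ and by matrices $N_j^\pm$ that record its large positive and negative eigenvalues on dyadic scales. Put
\[
 \omega_j:=16^{2^j},
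\]
and let $n\ge1$ be the least integer with $8+2^{n+3}\ge\log\kappa$.

\begin{defn}[Admissible tuple]
A tuple $(T,N_1^\pm,\dots,N_n^\pm,A_\pm)$ of symmetric matrices is \emph{admissible} if, for both signs,
\begin{equation}\label{eq:adm}
 \norm T\le\tfrac18,\qquad N_j^\pm\succeq0,\qquad \sum_jN_j^\pm\preceq\tfrac12I,\qquad
 I\pm T+7T^2+4\sum_j\omega_jN_j^\pm\preceq A_\pm .
\end{equation}
Its \emph{mean} is $W=T+\frac14\sum_j2^j(N_j^+-N_j^-)$. We denote by $\Wc$ the set of means of admissible tuples with $(A_+,A_-)\in\Cc$.
\end{defn}
By a Schur complement, \eqref{eq:adm} is a system of linear matrix inequalities. So $\Wc$ is convex, and maximizing $\tr(SW)$ over $\Wc$ is a semidefinite program whenever $\Cc$ has a semidefinite representation. Our main result is the following.

\begin{theorem}[Constant-factor approximation]\label{thm:main}
For every L\"owner body containing $I$,
\[
 \tfrac1{64}\conv\Kc\ \subseteq\ \Wc\ \subseteq\ \conv\Kc .
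\]
Given $S$ and an admissible tuple with $(A_+,A_-)\in\Cc$ and mean $W$, one can deterministically find $Z\in\Xc$ with $\tr(S\log Z)\ge\tr(SW)$, using $O(n)$ eigendecompositions and $O(n^2d^3)$ arithmetic operations.
\end{theorem}

The proof needs four lemmas. The first gives the left inclusion. We state it for POVMs, which will be useful in Section~\ref{sec:groth}.

\begin{lem}[Lifting]\label{lem:lift}
Let $M_a\succeq0$ be finitely many matrices with $\sum_aM_a=I$, and let $|w_a|\le8+2^{n+3}$. Then $\frac1{64}\sum_aw_aM_a$ is the mean of an admissible tuple with
\[
 A_\pm=\tfrac{63}{64}I+\tfrac1{64}\sum_ae^{\pm w_a}M_a .
\]
\end{lem}
\begin{proof}
Let $\chi(w)$ be the point of $[-8,8]$ nearest to $w$. Let $J_1=(0,16]$, and $J_j=(2^{j+2},2^{j+3}]$ for $j\ge2$. Define $\nu_j(w)=(w-8)/2^{j+3}$ if $w-8\in J_j$, and $\nu_j(w)=0$ otherwise. For $|w|\le8+2^{n+3}$ we have $\sum_j\nu_j(w)\le1$ and
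\begin{equation}\label{eq:split}
 w=\chi(w)+\sum_{j=1}^n2^{j+3}\bigl(\nu_j(w)-\nu_j(-w)\bigr).
\end{equation}
We claim that also
\begin{equation}\label{eq:scalar}
 \chi(w)+\tfrac7{64}\chi(w)^2+128\sum_{j=1}^n\omega_j\nu_j(w)\le e^w-1 .
\end{equation}
For $w\le-8$ the left side is $-1$. For $|w|\le8$, note that
\begin{equation}\label{eq:mono}
 \frac{e^w-1-w}{w^2}=\int_0^1(1-u)e^{uw}\,du
\end{equation}
increases with $w$ and exceeds $\frac7{64}$ at $w=-8$. For $w=8+s$ with $s\in J_j$, we need $128\,\omega_j\nu_j(w)\le e^{8+s}-16$, where the right side is at least $2^{11}e^s$. The left side equals $2^{11}s$ if $j=1$, and it is at most $2^72^{2^{j+2}}\le2^7e^s$ if $j\ge2$. This proves~\eqref{eq:scalar}.

Now set $T=\frac1{64}\sum_a\chi(w_a)M_a$ and $N_j^\pm=\frac12\sum_a\nu_j(\pm w_a)M_a$. The first three conditions in~\eqref{eq:adm} are clear, and~\eqref{eq:split} gives the mean. With $t_a=\chi(w_a)/64$,
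\[
 \sum_at_a^2M_a-T^2=\sum_a(t_aI-T)M_a(t_aI-T)\succeq0 .
\]
The last condition therefore follows by multiplying~\eqref{eq:scalar} at $w=\pm w_a$ by $M_a/64$ and summing over $a$.
\end{proof}

\subsection{Unbiased rounding}
The matrices $N_j$ need not commute, whereas the eigenspaces of $\log Z$ must be orthogonal. Algorithm~\ref{alg:orth} goes through the scales from the top and accepts eigenvectors at random. An accepted direction is projected out of all lower scales, which by itself would bias them. We therefore \emph{stretch} the lower scales along each rejected direction, so that the transformation has mean $I$. The remaining second-order bias is a combination of the rank-one matrices being sampled. It is cancelled by lowering the eigenvalues assigned to them.

\begin{algorithm}[ht]
\caption{Unbiased orthogonalization}\label{alg:orth}
\begin{algorithmic}[1]
\State Input $N_1,\dots,N_n\succeq0$ with $\sum_jN_j\preceq\frac12I$. Set $N_i^{(n)}\gets N_i$ for all $i$.
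\For{$j=n,n-1,\dots,1$}
 \State Diagonalize $\tilde N_j:=N_j^{(j)}=\sum_{a=1}^dm_av_av_a^*$. Call $a$ \emph{heavy} if $m_a\ge4^{-j-1}$, else \emph{light}.
 \State $Y\gets\sum_{i<j}2^iN_i^{(j)}$.
 \State For each heavy $a$, independently draw $\xi_a\sim\mathrm{Bernoulli}(m_a)$ and set
 \[
 \gamma_a\gets\frac{m_a-\xi_a}{1-m_a},\qquad b_a\gets2^j-\frac{v_a^*Yv_a}{1-m_a}.
 \]
 \State $P_j\gets\sum_{\rm heavy}\xi_av_av_a^*$, \quad $B_j\gets\sum_{\rm heavy}\xi_ab_av_av_a^*$, \quad $R_j\gets2^j\sum_{\rm light}m_av_av_a^*$.
 \State $F_j\gets I+\sum_{\rm heavy}\gamma_av_av_a^*$, and $N_i^{(j-1)}\gets F_jN_i^{(j)}F_j$ for all $i<j$.
\EndFor
\State Output $P=\sum_jP_j$, $B=\sum_jB_j$ and $R=\sum_jR_j$.
\end{algorithmic}
\end{algorithm}

\begin{lem}[Orthogonality and unbiasedness]\label{lem:orth}
In every outcome of Algorithm~\ref{alg:orth}:
\begin{enumerate}
\item[(i)] $\sum_{i\le j}N_i^{(j)}\preceq\frac12I$ for all $j$, so that $m_a\le\frac12$ and $|\gamma_a|\le1$;
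\item[(ii)] the $P_j$ are mutually orthogonal projections, $2P_j\preceq B_j\preceq2^jP_j$, and $0\preceq R\preceq\frac14I$.
\end{enumerate}
Moreover, $\E[B+R]=\sum_j2^jN_j$.
\end{lem}
\begin{proof}
(i) The bound holds for $j=n$. If it holds for $j$, then
\[
 \sum_{i<j}N_i^{(j-1)}\preceq F_j\bigl(\tfrac12I-\tilde N_j\bigr)F_j .
\]
The right side is diagonal in the basis $(v_a)$. The eigenvalue of $F_j$ on $v_a$ is $0$, $1$ or $1/(1-m_a)$, so the diagonal entries are at most $(\frac12-m_a)/(1-m_a)^2\le\frac12$.

(ii) If $\xi_a=1$ in round $j$, then $F_jv_a=0$, so every $N_i^{(j-1)}$ annihilates $v_a$. Suppose that a vector $u$ is annihilated by all the $N_i^{(k)}$, $i\le k$. Then $u$ is orthogonal to the heavy vectors of round $k$. Hence $F_ku=u$, and $u$ is annihilated by all the $N_i^{(k-1)}$. By induction, $v_a$ is orthogonal to every vector accepted later.

By (i), $0\le v_a^*Yv_a\le2^{j-1}(\frac12-m_a)\le2^{j-2}(1-m_a)$, so $\frac34 2^j\le b_a\le2^j$. In round $1$ we have $Y=0$ and $b_a=2$. Thus $b_a\ge2$ in all rounds. Also $\norm R\le\sum_{j\ge1}2^j4^{-j-1}=\frac14$.

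Finally, condition on the rounds that precede round $j$. The $\gamma_a$ are independent, with mean zero and variance $m_a/(1-m_a)$. Therefore
\begin{align*}
 \E[F_jYF_j]&=Y+\sum_{\rm heavy}\frac{m_a}{1-m_a}(v_a^*Yv_a)\,v_av_a^*,\\
 \E[B_j]+R_j&=2^j\tilde N_j-\sum_{\rm heavy}\frac{m_a}{1-m_a}(v_a^*Yv_a)\,v_av_a^* .
\end{align*}
Adding these identities shows that
\begin{equation}\label{eq:mart}
 \sum_{i>j}(B_i+R_i)+\sum_{i\le j}2^iN_i^{(j)},\qquad j=n,n-1,\dots,0,
\end{equation}
is a martingale. It starts at $\sum_i2^iN_i$ and ends at $B+R$.
\end{proof}

The transformations $F_j$ move the lower scales, and we must make sure that they do not move them out of the constraint set. The next lemma charges this displacement to the higher scales, whose weights $\omega_j$ are much larger.

\begin{lem}[Domination]\label{lem:dom}
In every outcome of Algorithm~\ref{alg:orth},
\[
 \sum_j4^{2^j}P_j+3R\ \preceq\ \sum_j\omega_j\tilde N_j\ \preceq\ 4\sum_j\omega_jN_j .
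\]
\end{lem}
\begin{proof}
Since $2^j\ge j+1$, a heavy index satisfies $\omega_jm_a\ge4^{2^j}$. Also $3\cdot2^j\le\omega_j$. Hence $4^{2^j}P_j+3R_j\preceq\omega_j\tilde N_j$, which gives the first inequality.

For the second, fix a vector $x$ and write $|x|_N=(x^*Nx)^{1/2}$. By Lemma~\ref{lem:orth}(i),
\[
 \norm{(F_j-I)x}^2\le\sum_{\rm heavy}|v_a^*x|^2\le4^{j+1}|x|_{\tilde N_j}^2 .
\]
For $i<j$, the triangle inequality and $N_i^{(j)}\preceq\frac12I$ now give
\[
 |x|_{N_i^{(j-1)}}=|F_jx|_{N_i^{(j)}}\le|x|_{N_i^{(j)}}+2^{j+1/2}|x|_{\tilde N_j}.
\]
Telescoping over $j>i$, we obtain $|x|_{\tilde N_i}\le|x|_{N_i}+\sum_{j>i}2^{j+1/2}|x|_{\tilde N_j}$.

Put $y_i=\sqrt{\omega_i}\,|x|_{\tilde N_i}$ and $z_i=\sqrt{\omega_i}\,|x|_{N_i}$. Then $0\le y\le z+\Theta y$ entrywise, where $\Theta_{ij}=(2^{2j+1}\omega_i/\omega_j)^{1/2}$ for $i<j$ and $\Theta_{ij}=0$ otherwise. As $\omega_j=\omega_{j-1}^2$ and $\sum_{i<j}\omega_i\le\frac98\omega_{j-1}$,
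\[
 \norm\Theta_F^2\le\frac98\sum_{j\ge2}\frac{2^{2j+1}}{\omega_{j-1}}\le\frac98\cdot\frac18\cdot\frac{64}{63}<\frac14 .
\]
Here we used that the first term of the series is $\frac18$ and that successive ratios are at most $\frac1{64}$. Thus $\norm y\le\norm z+\frac12\norm y$, that is, $\norm y^2\le4\norm z^2$.
\end{proof}

It remains to add the bounded part $T$. Adding it directly to $B$ would rotate the top eigenvectors, and the exponential would amplify the rotation. Instead we write $T+\frac12(B+R)$ as the average of a matrix that is block diagonal with respect to $P$ and a matrix of bounded norm.

\begin{lem}[Merging]\label{lem:merge}
Let $\norm T\le\frac18$, let $(P,B,R)$ be any outcome of Algorithm~\ref{alg:orth}, and put $Q=I-P$. Define
\begin{equation}\label{eq:H}
 H_1=QTQ+B-P,\qquad H_2=2T-QTQ+P+R .
\end{equation}
Then $\frac12(H_1+H_2)=T+\frac12(B+R)$, and for $i=1,2$,
\[
 e^{H_i}\preceq I+T+7T^2+4\sum_j\omega_jN_j,\qquad e^{-H_i}\preceq I-T+7T^2 .
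\]
\end{lem}
\begin{proof}
The identity for the average is immediate. For a vector $x$, write $t=\norm{Tx}$ and $p=\norm{Px}$. The matrix $\Delta=T-QTQ=PT+TP-PTP$ satisfies $|x^*\Delta x|\le2pt+\frac18p^2\le\frac87t^2+p^2$. Thus
\begin{equation}\label{eq:delta}
 \pm\Delta\preceq\tfrac87T^2+P .
\end{equation}

\emph{The bound on $e^{-H_i}$.} Since $B\succeq2P$ and $R\succeq0$, we have $H_1\succeq T-\Delta+P$ and $H_2\succeq T+\Delta+P$. By~\eqref{eq:delta}, $I+H_i\succeq I+T-\frac87T^2\succ0$. Consequently,
\[
 e^{-H_i}\preceq(I+H_i)^{-1}\preceq\bigl(I+T-\tfrac87T^2\bigr)^{-1}\preceq I-T+7T^2 .
\]
The last step holds because, for $|s|\le\frac18$,
\[
 (1+s-\tfrac87s^2)(1-s+7s^2)=1+s^2\bigl(\tfrac{34}7+\tfrac{57}7s-8s^2\bigr)\ge1 .
\]

\emph{The bound on $e^{H_i}$.} By Lemma~\ref{lem:dom}, it suffices to prove
\begin{equation}\label{eq:goal}
 e^{H_i}-I\preceq T+7T^2+\sum_j4^{2^j}P_j+3R .
\end{equation}
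We use that $e^h\le1+h+h^2$ for $h\le\frac74$. This follows from the monotonicity of~\eqref{eq:mono} and $e^{7/4}<5.8$.

The summands $QTQ$ and $B-P$ of $H_1$ act on orthogonal subspaces, so
\[
 e^{H_1}-I=(e^{QTQ}-I)+(e^{B-P}-I)\preceq T-\Delta+(QTQ)^2+\sum_j(e^{2^j-1}-1)P_j .
\]
Moreover, $\norm{QTQx}^2\le(t+\frac18p)^2\le2t^2+\frac1{32}p^2$. With~\eqref{eq:delta}, the right side is at most $T+\frac{22}7T^2+\sum_j(e^{2^j-1}+\frac1{32})P_j$. This proves~\eqref{eq:goal} for $H_1$.

For $H_2$ we have $\norm{H_2}\le\frac38+1+\frac14<\frac74$ and $H_2=(I+P)T+QTP+P+R$. The Cauchy-Schwarz inequality with weights $\frac34,\frac18,\frac18$ gives
\[
 \norm{H_2x}^2\le\bigl(2t+\tfrac98p+\norm{Rx}\bigr)^2\le\tfrac{16}3t^2+\tfrac{81}8p^2+8\norm{Rx}^2 .
\]
Using $H_2=T+\Delta+P+R$, inequality~\eqref{eq:delta} and $8R^2\preceq2R$, we get
\[
 e^{H_2}-I\preceq H_2+H_2^2\preceq T+\bigl(\tfrac87+\tfrac{16}3\bigr)T^2+\bigl(2+\tfrac{81}8\bigr)P+3R .
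\]
Since $\frac87+\frac{16}3<7$ and $2+\frac{81}8<16\le4^{2^j}$, this proves~\eqref{eq:goal} for $H_2$.
\end{proof}

\begin{algorithm}[ht]
\caption{Rounding an admissible tuple}\label{alg:round}
\begin{algorithmic}[1]
\State Input $S$ and an admissible tuple $(T,N_j^\pm,A_\pm)$ with $(A_+,A_-)\in\Cc$.
\For{$\sigma\in\{+,-\}$}
 \State Run Algorithm~\ref{alg:orth} on $N_1^\sigma,\dots,N_n^\sigma$ to obtain $(P^\sigma,B^\sigma,R^\sigma)$.
 \State Form $H_1^\sigma,H_2^\sigma$ by~\eqref{eq:H}, with $\sigma T$ in place of $T$.
\EndFor
\State Output $Z=e^H$, where $H$ maximizes $\tr(SH)$ among the four matrices $\sigma H_i^\sigma$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:round} combines these steps for both signs.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z\in\Xc$ and apply Lemma~\ref{lem:lift} to the spectral decomposition of $\log Z$. The resulting pair $(A_+,A_-)$ is a convex combination of $(I,I)$ and $(Z,Z^{-1})$, so it lies in $\Cc$. Hence $\frac1{64}\Kc\subseteq\Wc$, and the left inclusion follows because $\Wc$ is convex.

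Now let $W\in\Wc$ and run Algorithm~\ref{alg:round} on a tuple with mean $W$. By Lemma~\ref{lem:merge} and~\eqref{eq:adm}, we have $e^{H_i^\sigma}\preceq A_\sigma$ and $e^{-H_i^\sigma}\preceq A_{-\sigma}$. Each candidate $H=\sigma H_i^\sigma$ thus satisfies $e^{\pm H}\preceq A_\pm$, and so lies in $\Kc$. The average of the four candidates is
\begin{equation}\label{eq:avg}
 T+\tfrac14(B^++R^+)-\tfrac14(B^-+R^-).
\end{equation}
By Lemma~\ref{lem:orth}, its expectation is $W$. There are finitely many outcomes, so $W\in\conv\Kc$.

We remove the randomness by the method of conditional expectations. Consider round $j$ for the sign $\sigma$. As~\eqref{eq:mart} is a martingale, the expectation of $\sigma\tr(S(B^\sigma+R^\sigma))$ given the coins up to and including this round is a known constant plus
\[
 \sigma\tr\bigl(S(B_j+F_jYF_j)\bigr).
\]
This is a quadratic polynomial in the coins of round $j$, and its coefficients can be computed with $O(d^3)$ operations. After substituting $\xi_a^2=\xi_a$ it is multilinear, so averaging over a coin amounts to replacing $\xi_a$ by $m_a$. Fix the coins one at a time, without decreasing the conditional expectation. At the end, \eqref{eq:avg} has value at least $\tr(SW)$, and so does the best candidate. Each of the $2n$ rounds costs one eigendecomposition and $O(nd^3)$ operations.
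\end{proof}

\begin{cor}[Oracle complexity]\label{cor:oracle}
Maximizing $\tr(SW)$ over $\Wc$ to accuracy $\zeta$ and rounding the resulting feasible tuple is a $\frac1{64}$-approximate oracle with tolerance $\zeta$. If $\Xc=[L,U]$ with $U-L\succeq\mu X$ and $0<\mu\le1$, the total cost is polynomial in $d$, $\log\kappa$, $\log(1/\mu)$ and $\log(2+\norm S/\zeta)$.
\end{cor}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main}. For the second, normalize $X=I$ and fix $A_+=U$ and $A_-=L^{-1}$. The remaining variables have norm at most $\frac12$, and the minimality of $n$ gives $\omega_n\le\max\{256,\kappa\}$. It suffices to exhibit a feasible ball of radius $\mu/\mathrm{poly}(\kappa)$, for then the ellipsoid method applies \citep{gls}.

Let $V_\pm=A_\pm-I$ and $V=V_++V_-$. Then $0\preceq V_\pm\preceq\kappa I$ and $V\succeq U-L\succeq\mu I$. Put $\theta=1/(64\kappa)$ and $T=\theta(V_+-V_-)$. We have
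\[
 \norm T\le\tfrac1{64},\qquad 7T^2\preceq14\theta^2\kappa V\preceq\tfrac\theta4V,\qquad V_\pm\mp T\succeq\theta V .
\]
With $N_j^\pm=\theta\mu I/(8n\omega_n)$, every inequality in~\eqref{eq:adm} holds with slack at least $\theta\mu/(8n\omega_n)$. This gives the required ball.
\end{proof}

\section{Applications}

\subsection{Stochastic Riemannian Frank-Wolfe}
Let $\Xc$ be a L\"owner body of Riemannian diameter $D$. Let $\Phi$ be $\ell$-smooth on $\Xc$, so that
\[
 \Phi(Z)\le\Phi(X)+\ip{\grad\Phi(X)}{\Exp_X^{-1}(Z)}_X+\tfrac\ell2\norm{\Exp_X^{-1}(Z)}_X^2 ,
\]
and let $\Phi^*$ be its minimum. The Frank-Wolfe gap is $\mathcal G(X)=\max_{Z\in\Xc}\ip{-\grad\Phi(X)}{\Exp_X^{-1}(Z)}_X$. By Theorem~\ref{thm:main}, a convex program computes this stopping criterion within a factor of $64$.

Consider the iteration of \citet{ws-stoch} with our oracle. Given $X_k$ and a gradient estimate $g_k$, obtain $Z_k$ from Corollary~\ref{cor:oracle} and set $X_{k+1}=\Exp_{X_k}(\eta V_k)$, where $V_k=\Exp_{X_k}^{-1}(Z_k)$. The usual descent argument then bounds the \emph{exact} gap.

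\begin{theorem}[Convergence]\label{thm:fw}
Suppose that $\E\norm{g_k-\grad\Phi(X_k)}_{X_k}\le\delta$ for all $k<K$, and let $\eta=1/\sqrt K$. Then
\[
 \frac1K\sum_{k=0}^{K-1}\E[\mathcal G(X_k)]\le\frac{64(\Phi(X_0)-\Phi^*)+32\ell D^2}{\sqrt K}+65D\delta+64\zeta .
\]
\end{theorem}
\begin{proof}
The iterates are feasible by geodesic convexity. Let $e_k=\norm{g_k-\grad\Phi(X_k)}_{X_k}$. The optimal value of the oracle problem for $g_k$ is at least $\mathcal G(X_k)-De_k$. Hence
\[
 \ip{\grad\Phi(X_k)}{V_k}_{X_k}\le\ip{g_k}{V_k}_{X_k}+De_k\le-\tfrac1{64}\mathcal G(X_k)+\tfrac{65}{64}De_k+\zeta .
\]
Smoothness now gives
\[
 \tfrac\eta{64}\mathcal G(X_k)\le\Phi(X_k)-\Phi(X_{k+1})+\eta\bigl(\tfrac{65}{64}De_k+\zeta\bigr)+\tfrac12\ell D^2\eta^2 .
\]
Take expectations, sum over $k$ and multiply by $64/(\eta K)$.
\end{proof}

The theorem applies to any estimator with $\delta=O(K^{-1/2})$. For example, let the stochastic gradients be unbiased with variance at most $C^2$. Minibatches of size $K$ give $\delta\le C/\sqrt K$. With $\zeta=K^{-1/2}$, an expected gap of $\epsilon$ is reached with $O(\epsilon^{-4})$ stochastic gradients and $O(\epsilon^{-2})$ oracle calls. The standard error bounds for the variance-reduced estimators used in \citep{ws-stoch} depend on the iterates only through the fact that each step has length at most $\eta D$. They are therefore unaffected by the change of oracle.

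\subsection{Determinant and condition number constraints}
The following set is not given in the form of a L\"owner body, but its oracle reduces to that of an interval. Here we do not normalize the base point.

\begin{cor}
Let $0<\alpha\le\beta$ and $\kappa_0>1$, and let
\[
 \Xc=\{Z\in\pd:\ \alpha\le\det Z\le\beta,\ \lambda_{\max}(Z)\le\kappa_0\lambda_{\min}(Z)\}.
\]
At every $X\in\Xc$, one call to the interval oracle of Corollary~\ref{cor:oracle} gives a $\frac1{64}$-approximate oracle for $\Xc$ with the same tolerance.
\end{cor}
\begin{proof}
With $S_0=S-\frac{\tr S}dI$, the objective in~\eqref{eq:oracle} equals
\[
 \tr\bigl(S_0\log(X^{-1/2}ZX^{-1/2})\bigr)+\frac{\tr S}d\log\frac{\det Z}{\det X}.
\]
The first term does not change when $Z$ is rescaled. Let $\lambda=\lambda_{\min}(X)$. The interval $[\lambda I,\kappa_0\lambda I]$ contains $X$ and meets the same rays as $\Xc$. So we may approximate the first term on this interval and then rescale the result to have determinant $\alpha$ or $\beta$. One of these two choices maximizes the second term exactly, and that maximum is nonnegative.
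\end{proof}

\subsection{A Grothendieck-type inequality for the logarithm}\label{sec:groth}
Grothendieck's inequality bounds what is gained by replacing signs with unit vectors. In our setting, the analogous relaxation replaces the spectral projections of $\log Z$ with a POVM. Define
\[
 \OPT_{\rm POVM}:=\sup\Bigl\{\sum_aw_a\tr(SM_a):\ M_a\succeq0,\ \sum_aM_a=I,\ \Bigl(\sum_ae^{w_a}M_a,\sum_ae^{-w_a}M_a\Bigr)\in\Cc\Bigr\},
\]
where the supremum is over finite families $(w_a,M_a)$. Requiring the $M_a$ to be projections gives $\OPT$.

\begin{theorem}\label{thm:groth}
For every L\"owner body containing $I$ and every $S$,
\[
 \OPT\le\OPT_{\rm POVM}\le64\OPT .
\]
The constant $64$ cannot be replaced by any number below $2$, even for intervals with $d=2$.
\end{theorem}
\begin{proof}
The proof of $\Wc\subseteq\conv\Kc$ is valid for every $n$. Given a feasible family, take $n$ large enough for Lemma~\ref{lem:lift}. Then $\frac1{64}\sum_aw_aM_a\in\conv\Kc$, which proves the upper bound.

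For the last claim, let $u,v\in\mathbb R^2$ be unit vectors with $u^*v=\epsilon\in(0,1)$. For $r>0$, set
\[
 U=I+(e^r-1)uu^*,\qquad L^{-1}=I+(e^r-1)vv^*,\qquad S=uu^*-vv^* .
\]
Place $uu^*/(1+\epsilon)$ at $w=r$, place $vv^*/(1+\epsilon)$ at $w=-r$, and place the remainder of the identity at $w=0$. This POVM is feasible and has value $2r(1-\epsilon)$.

Now let $H\in\Kc$ have eigenvalues $h_+\ge-h_-$, with orthonormal eigenvectors $x_+,x_-$. Then $h_\pm\le r$ and $\tr(SH)\le h_++h_-$. Choose unit vectors $u'\perp u$ and $v'\perp v$. Testing $e^H\preceq U$ on $u'$ gives $|x_+^*u'|\le e^{-h_+/2}$. Testing $e^{-H}\preceq L^{-1}$ on $v'$ gives $|x_-^*v'|\le e^{-h_-/2}$. Expanding in the eigenbasis, we find
\[
 \epsilon=|\ip{u'}{v'}|\le e^{-h_+/2}+e^{-h_-/2}.
\]
Hence $\min\{h_+,h_-\}\le2\log(2/\epsilon)$, and $\OPT\le r+2\log(2/\epsilon)$. Let $r\to\infty$ and then $\epsilon\to0$.
\end{proof}

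\section{Discussion}
We showed that the Riemannian linear oracle on a L\"owner body can be approximated within an absolute constant by convex programming. Geometrically, the convex hull of the body in normal coordinates, centered at any of its points, has a short convex description up to a factor of $64$. The dimension and the condition number affect the size of this description, but not its accuracy.

We chose the constants to keep the estimates short, and we have not tested the method numerically. On a single interval with $\log\kappa<63$, the rule of Proposition~\ref{prop:box} is cheaper and has the better guarantee. The best constant in Theorem~\ref{thm:groth} remains open. Our lower bound of $2$ concerns the POVM relaxation only, and it does not limit other polynomial-time algorithms. It would also be interesting to know whether a constant ratio on intervals can be reached with eigendecompositions alone.

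\begin{thebibliography}{99}
\bibitem[Bandeira et~al.(2016)]{bks} A.~S. Bandeira, C.~Kennedy and A.~Singer. Approximating the little Grothendieck problem over the orthogonal and unitary groups. \emph{Mathematical Programming}, 160, 2016.
\bibitem[Bhatia(2007)]{bhatia} R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem[Fawzi et~al.(2019)]{fsp} H.~Fawzi, J.~Saunderson and P.~A. Parrilo. Semidefinite approximations of the matrix logarithm. \emph{Foundations of Computational Mathematics}, 19, 2019. arXiv:1705.00812.
\bibitem[Gr\"otschel et~al.(1988)]{gls} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Hough et~al.(2006)]{hkpv} J.~B. Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag. Determinantal processes and independence. \emph{Probability Surveys}, 3, 2006.
\bibitem[Kotowski and Oszmaniec(2025)]{ko} M.~Kotowski and M.~Oszmaniec. Pretty-good simulation of all quantum measurements by projective measurements. arXiv:2501.09339, 2025.
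\bibitem[Lacoste-Julien et~al.(2013)]{bcfw} S.~Lacoste-Julien, M.~Jaggi, M.~Schmidt and P.~Pletscher. Block-coordinate Frank-Wolfe optimization for structural SVMs. In \emph{ICML}, 2013.
\bibitem[Naor et~al.(2014)]{nrv} A.~Naor, O.~Regev and T.~Vidick. Efficient rounding for the noncommutative Grothendieck inequality. \emph{Theory of Computing}, 10, 2014. arXiv:1210.7656.
\bibitem[Oszmaniec et~al.(2019)]{omp} M.~Oszmaniec, F.~B. Maciejewski and Z.~Pucha{\l}a. Simulating all quantum measurements using only projective measurements and postselection. \emph{Physical Review A}, 100, 2019.
\bibitem[Ren et~al.(2026)]{ren} Y.~Ren, A.~Roy and S.~Ma. Riemannian dueling optimization. arXiv:2603.00023, 2026.
\bibitem[Weber and Sra(2017)]{ws-det} M.~Weber and S.~Sra. Riemannian optimization via Frank-Wolfe methods. arXiv:1710.10770, 2017. Published in \emph{Mathematical Programming}, 199, 2023.
\bibitem[Weber and Sra(2019)]{ws-stoch} M.~Weber and S.~Sra. Projection-free nonconvex stochastic optimization on Riemannian manifolds. arXiv:1910.04194, 2019.
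\end{thebibliography}

\end{document}
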